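# The Cost of Proper Queries in Learning from Random Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that can sample the errors of any classifier it chooses needs only $d\cdot\mathrm{polylog}(1/\epsilon)$ samples to learn a class of VC dimension $d$ under an unknown distribution. The known algorithm submits classifiers from outside the class. We determine when this exponential saving survives if only members of the class may be submitted. The answer depends on the dual Helly number $k$ of the class. For every fixed $k$, the worst-case number of counterexamples is

$$\Theta_k\!\left(\frac{d\,\log^{k-1}(1/\epsilon)}{(\log\log(1/\epsilon))^{k-2}}\right).$$

Every closed class with $k=\infty$ requires $\Omega(1/\epsilon)$ counterexamples along a sequence $\epsilon\to0$. For halfspaces in a fixed dimension $n$, the number is $\log^{\Theta(n)}(1/\epsilon)$. In particular, no proper learner for halfspaces uses $\mathrm{poly}(n,\log(1/\epsilon))$ counterexamples. All lower bounds are information-theoretic.

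## 1 Introduction

Many models are improved in a loop: a model is deployed, some of its failures are reported, and a new model is trained. Learning from random counterexamples formalizes this loop (Angluin, 1988; Angluin & Dohrn, 2017). The learner submits a classifier and receives an example drawn from the data distribution, conditioned on that classifier being wrong.

Such feedback can be far more useful than ordinary data. Głuch & Urbanke (2021) showed that $d\cdot\mathrm{polylog}(1/\epsilon)$ counterexamples suffice for every class of VC dimension $d$, compared with order $d/\epsilon$ independent examples. Their learner, however, submits voting classifiers whose predictions have been deliberately flipped on chosen regions. They list the need for these modified models as a limitation of their scheme.

Queries that belong to the model class are called *proper*. General guarantees for proper queries assume finite Littlestone dimension, which excludes even thresholds on the real line, and those that exploit random counterexamples also use the distribution. Among their open directions, Braverman et al. (2026) point to the result of Głuch and Urbanke on unknown distributions and note that its queries are improper. To our knowledge, it has been open which VC classes admit an exponential saving with proper queries, and how large the saving is.

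### 1.1 Our contributions

We begin with the qualitative problem.

> **Question 1:** *Which VC classes can be learned from $\mathrm{polylog}(1/\epsilon)$ random counterexamples to proper queries, when the distribution is unknown?*

We show that, among closed classes, they are exactly the classes of finite dual Helly number. This number is the least $k$ such that every sample that no hypothesis fits contains at most $k$ examples that no hypothesis fits. There is no intermediate behavior: for $k=\infty$, the cost returns to $\Omega(1/\epsilon)$ at arbitrarily small $\epsilon$.

Our learner keeps a stack of hypotheses whose observed errors are disjoint. Once the stack holds $k-1$ hypotheses, some member of the class fits the stored examples and is correct wherever all of them are correct. Filling the stack with accurate hypotheses takes $k-1$ nested loops, so $k$ enters the exponent of the logarithm. In proper exact learning the dependence on $k$ is only polynomial, which raises a second question.

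> **Question 2:** *Can the number of proper queries be made polynomial in $d$, $k$, and $\log(1/\epsilon)$, at least for natural classes?*

The answer is no. For each fixed $k$, our algorithm is optimal in the worst case up to a constant factor, including the power of $\log\log(1/\epsilon)$. For $\log(1/\epsilon)\le k\le\epsilon^{-1/40}$, the optimal number of queries is $d\cdot2^{\Theta(\sqrt{\log(1/\epsilon)\log k})}$. These lower bounds hold already at $d=2$, and even if the final output may be any classifier.

The same obstruction occurs for halfspaces in $\mathbb R^n$. We prove that the exponent of $\log(1/\epsilon)$ lies between $\lfloor n/2\rfloor$ and $n+2$. With improper queries, it is bounded by an absolute constant.

### 1.2 Related works

With adversarial counterexamples, improper exact learning is governed by the Littlestone dimension (Littlestone, 1988). Proper exact learning also requires a finite dual Helly number, and its cost is polynomial in the two parameters (Hanneke et al., 2021; see also Chase & Freitag, 2020). Bousquet et al. (2020) showed that the dual Helly number controls whether proper PAC learners lose a logarithmic factor. We use their definitions, and our Proposition 3.7 uses their hollow stars.

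With random counterexamples from a known distribution, $O(\log|\mathcal H|)$ proper queries suffice in expectation (Angluin & Dohrn, 2017). Chase et al. (2023) replace $\log|\mathcal H|$ by the Littlestone dimension, and Braverman et al. (2026) treat a wider family of counterexample generators. Halfspaces over a bounded grid can be learned properly at a cost polynomial in the dimension and the bit length (Maass & Turán, 1994). We assume neither bounded precision nor a margin.

Several of our techniques have precedents. Recursive training on the errors of earlier hypotheses goes back to Schapire (1990). Shirali et al. (2023) analyze nested rounds of error sampling combined by majority vote, and obtain lower bounds by hiding a light set of errors behind heavier ones. We use both devices. The counting in Lemma 3.3 resembles Clarkson's (1995) observation that every nonempty set of violated constraints meets an optimal basis. Aggregation by Radon points appears in Clarkson et al. (1996). Milatz (2018) proves an $\Omega(\log^r N)$ bound for one specific random pivoting process on $N$ points in $\mathbb R^r$. Our lower bounds apply to every algorithm.

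## 2 Problem formulation

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. The learner knows $\mathcal H$, but knows neither the target $f\in\mathcal H$ nor the distribution $\mathcal D$ on $\mathcal X$. The *error set* of $h$ is $E_h=\{x:h(x)\ne f(x)\}$, and its *risk* is $R(h)=\mathcal D(E_h)$.

A *proper query* is a hypothesis $h\in\mathcal H$. The reply is a fresh example $(x,f(x))$ with $x\sim\mathcal D|_{E_h}$, or $\bot$ if $R(h)=0$. Learners may be randomized and computationally unbounded.

Let $Q(\mathcal H,\epsilon)$ be the least number of proper queries with which some learner, for all $f$ and $\mathcal D$, outputs $h\in\mathcal H$ with $R(h)\le\epsilon$ with probability at least $2/3$. Define $Q^*(\mathcal H,\epsilon)$ in the same way, with proper queries but an unrestricted output. Clearly $Q^*\le Q$.

A set of labeled examples is *realizable* if some member of $\mathcal H$ is consistent with it.

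**Definition 2.1** (See Bousquet et al., 2020). The *dual Helly number* of $\mathcal H$ is the least $k\ge2$ such that every unrealizable set, finite or infinite, has an unrealizable subset of size at most $k$. The class is *closed* if every unrealizable set has a finite unrealizable subset.

Finite classes are closed, and so is every class that contains its pointwise limits. We shorten "dual Helly number" to "Helly number." We need one standard result.

**Lemma 2.2** (Haussler & Welzl, 1987; Blumer et al., 1989). *For $0<\alpha\le1/2$, there is an integer $\nu(\alpha)=O\big(\frac d\alpha\log\frac1\alpha\big)$ with the following property. For any distribution and any set family of VC dimension at most $d$, with probability at least $1-\alpha/2$, a sample of $\nu(\alpha)$ independent points meets every set in the family of measure greater than $\alpha/2$.*

In particular, the supremum of the measures of the missed sets has expectation at most $\alpha$.

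**Notation.** Logarithms are base two, $\epsilon\le1/4$, and

$$L=\log(1/\epsilon),\qquad B_j=\binom{j+k-2}{j}.$$

We make the customary measurability assumptions. They are vacuous on countable domains, and all our hard distributions have finite support.

## 3 Proper learning and the Helly number

Our learner stores earlier hypotheses together with some of their errors.

**Definition 3.1.** A *stack* of size $m$ is a sequence $\Gamma=((g_1,S_1),\dots,(g_m,S_m))$, where $g_i\in\mathcal H$, each $S_i$ is a finite set of examples labeled by $f$, and $g_i$ is consistent with $S_{i'}$ whenever $i'\ne i$. Write $S(\Gamma)=\bigcup_iS_i$ and $U(\Gamma)=\bigcup_iE_{g_i}$, and let

$$b(\Gamma)=\sup\{\mathcal D(E_h\cap U(\Gamma)):h\in\mathcal H\text{ is consistent with }S(\Gamma)\}.$$

The quantity $b(\Gamma)$ is used only in the analysis. For $g\in\mathcal H$ consistent with $S(\Gamma)$, the operation $\mathrm{Push}(\Gamma,g,\alpha)$ queries $g$ a total of $\nu(\alpha)$ times. It keeps the set $S'$ of returned examples that all of $g_1,\dots,g_m$ classify correctly, and returns $\Gamma$ with $(g,S')$ appended. The result is again a stack.

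**Lemma 3.2.** *For fixed $\Gamma$ and $g$, we have $\mathbb E\,b(\mathrm{Push}(\Gamma,g,\alpha))\le b(\Gamma)+\alpha R(g)$.*

This controls errors inside $U(\Gamma)$. The difficulty is that a retrained hypothesis may make new errors elsewhere. The next lemma shows that a stack of size $k-1$ lets the learner avoid them entirely.

**Lemma 3.3.** *Let $\mathcal H$ have Helly number at most $k$, and let $\Gamma$ have size $k-1$. From $\Gamma$ alone, one can select $h=\mathrm{Complete}(\Gamma)\in\mathcal H$ that is consistent with $S(\Gamma)$ and satisfies $E_h\subseteq U(\Gamma)$. In particular, $R(h)\le b(\Gamma)$.*

*Proof.* Write $S=S(\Gamma)$ and define

$$Z=\{(x,y):g_1(x)=\dots=g_{k-1}(x)=y,\ \text{and }S\cup\{(x,y)\}\text{ is realizable}\}.$$

Suppose $S\cup Z$ is unrealizable, and take an unrealizable subset $W$ of size at most $k$. Each $g_i$ misclassifies an element of $W$. That element is not in $Z$, so it is in $S$. No element of $S$ is misclassified by two entries of the stack. Hence $W$ contains $k-1$ distinct elements of $S$ and at most one other element. By the definition of $Z$, the set $W$ is realizable, a contradiction.

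Choose $h$ consistent with $S\cup Z$. If $x\notin U(\Gamma)$, then $(x,f(x))\in Z$, so $h(x)=f(x)$. ∎

The algorithm has one free parameter, an integer $j\ge1$, which trades the number of retraining steps against the data used in each.

> *Nested retraining.* Set $\beta=(\epsilon/3k)^{1/j}$ and $\alpha=\beta/4k$. Output $\mathrm{Learn}(\emptyset,j)$, where $\mathrm{Learn}(\Gamma,i)$ is defined as follows.
>
> 1. If $i=0$, return any hypothesis consistent with $S(\Gamma)$.
> 2. If $\Gamma$ has size $k-2$, start from any $g$ consistent with $S(\Gamma)$. Repeat $g\leftarrow\mathrm{Complete}(\mathrm{Push}(\Gamma,g,1/2))$ a total of $\lceil\log(3k/\epsilon)\rceil$ times, and return $g$.
> 3. Otherwise, let $g=\mathrm{Learn}(\Gamma,i-1)$ and return $\mathrm{Learn}(\mathrm{Push}(\Gamma,g,\alpha),i)$.

**Theorem 3.4.** *For any class $\mathcal H$ of VC dimension at most $d$ and Helly number at most $k$, and any integer $j\ge1$, nested retraining returns a member of $\mathcal H$ with expected risk at most $\epsilon/3$. It gives*

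$$Q(\mathcal H,\epsilon)=O\Big(d\,B_j\,\big(\log(k/\epsilon)+M\log M\big)\Big),\qquad M=k(3k/\epsilon)^{1/j}.$$

Since the guarantee is in expectation, confidence $1-\delta$ follows by replacing $\epsilon$ with $\epsilon\delta$. The factor $B_j$ counts the leaves of the recursion. The same binomial coefficient appears in the lower bound.

**Theorem 3.5.** *Let $k\ge2$, $2\le d\le\epsilon^{-1/2}$, and $j\ge1$ be integers with $20j\log(LB_j)\le L$. There is a finite class $\mathcal H$ of VC dimension at most $d$ and Helly number at most $k$ such that*

$$Q^*(\mathcal H,\epsilon)\ge d\,L\,B_j/300.$$

In the hard class, the target is a long secret string and examples reveal its prefixes. Many informative examples have large mass. A proper hypothesis errs on such an example only if it already agrees with a nearby prefix of the secret. As a result, each query reveals only a constant number of new symbols in expectation.

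Let $Q(d,k,\epsilon)$ be the supremum of $Q(\mathcal H,\epsilon)$ over classes of VC dimension at most $d$ and Helly number at most $k$.

**Corollary 3.6.** *Let $2\le d\le\epsilon^{-1/2}$.*

1. *For each fixed $k\ge2$ and all sufficiently small $\epsilon$,* $\;Q(d,k,\epsilon)=\Theta_k\big(dL^{k-1}/(\log L)^{k-2}\big)$.
2. *For $L\le k\le\epsilon^{-1/40}$,* $\;Q(d,k,\epsilon)=d\cdot2^{\Theta(\sqrt{L\log k})}$.

*Both statements remain true with unrestricted output.*

### 3.1 Classes of infinite Helly number

Without a bound on the Helly number, the exponential saving disappears for each individual closed class.

**Proposition 3.7.** *If $\mathcal H$ has a minimal unrealizable set of size $N\ge4$, then*

$$Q(\mathcal H,1/N)\ge2N/3-1,\qquad Q^*(\mathcal H,1/(2N^2))\ge N/3-1/2.$$

**Corollary 3.8.** *Let $\mathcal H$ be a closed class of finite VC dimension. If its Helly number is finite, then $Q(\mathcal H,\epsilon)\le\mathrm{polylog}(1/\epsilon)$. Otherwise, $\limsup_{\epsilon\to0}\epsilon\,Q(\mathcal H,\epsilon)\ge2/3$.*

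*Proof.* The first case follows from Theorem 3.4 with $j=\lceil L\rceil$. In the second case, for every $k$ there is an unrealizable set whose subsets of size at most $k$ are all realizable. By closedness, it contains a finite minimal unrealizable set, necessarily of size greater than $k$. Apply Proposition 3.7. ∎

## 4 Proper learning of halfspaces

Let $\mathcal H_n$ consist of the classifiers $h_W$ on $\mathbb R^n$, for $W\in\mathbb R^{n+1}$, where $h_W(x)=+1$ exactly when $\langle W,(x,1)\rangle\ge0$. This class is not closed, but convexity gives a substitute for Lemma 3.3.

**Theorem 4.1.** *The bound of Theorem 3.4 holds for $\mathcal H_n$ with $d=n+1$ and $k=n+3$. In particular, $Q(\mathcal H_n,\epsilon)=O_n(L^{n+2})$. If $n+3\le1/\epsilon$, then also $Q(\mathcal H_n,\epsilon)\le2^{O(\sqrt{L\log(n+3)})}$.*

*Proof.* Theorem 3.4 uses the Helly number only through Lemma 3.3. Consider a stack with parameter vectors $W_1,\dots,W_{n+2}$, and choose $W_0$ consistent with $S(\Gamma)$. By Radon's theorem, these $n+3$ vectors in $\mathbb R^{n+1}$ can be split into two groups whose convex hulls share a point $W$.

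The parameters that classify a given example correctly form a convex set. If at most one of our vectors lies outside this set, then one entire group lies inside it, and so does $W$. This applies to every example in $S(\Gamma)$, by the definition of a stack. It also applies to $(x,f(x))$ for $x\notin U(\Gamma)$, where only $W_0$ can err. Thus $h_W$ has the properties required in Lemma 3.3. The explicit bounds follow from the choices of $j$ in the proof of Corollary 3.6. ∎

Halfspaces give the learner much more freedom than the class of Theorem 3.5, since it can interpolate and extrapolate between earlier models. The exponent must nevertheless grow with the dimension.

**Theorem 4.2.** *For any integers $r\ge1$ and $K\ge2$ with $2r\le n$ and $70r^2K\log K\le L$,*

$$Q^*(\mathcal H_n,\epsilon)\ge K^r.$$

For fixed $n\ge2$, taking $r=\lfloor n/2\rfloor$ gives $\Omega_n\big((L/\log L)^{\lfloor n/2\rfloor}\big)$. For $n\ge\sqrt L$, taking $K=2$ gives $2^{\Omega(\sqrt L)}$. Hence halfspaces have no proper learner with $\mathrm{poly}(n,L)$ queries, although $n\cdot\mathrm{poly}(L)$ improper queries suffice.

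## 5 Discussion

The models on which errors are collected determine how useful error feedback is. With proper queries and an unknown distribution, the Helly number decides whether a closed class admits an exponential saving, and it sets the worst-case exponent. For finite $k$, allowing an arbitrary ensemble as the final output does not improve the rates of Corollary 3.6.

Several questions remain. Our exact rate is a worst case over classes, and individual classes can be easier. For halfspaces, we determine the exponent only up to a factor of about two, and the hard instances use very high numerical precision. The dichotomy does not cover every nonclosed class. Finally, we have assumed noiseless labels and have not addressed running time.

## A Remaining proofs

### Proof of Lemma 3.2

Write $U=U(\Gamma)$, and let $h$ be consistent with the examples of the new stack. Then

$$\mathcal D(E_h\cap(U\cup E_g))\le b(\Gamma)+\mathcal D((E_h\setminus U)\cap E_g).$$

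The last term vanishes if $R(g)=0$. Otherwise it equals $R(g)\,\mathcal P(E_h\setminus U)$, where $\mathcal P=\mathcal D|_{E_g}$. Every returned point outside $U$ was kept, so $E_h\setminus U$ misses all $\nu(\alpha)$ samples from $\mathcal P$. The family $\{E_h\setminus U:h\in\mathcal H\}$ has VC dimension at most $d$. Take the supremum over $h$ and apply Lemma 2.2. ∎

### Proof of Theorem 3.4

By induction, $\mathrm{Learn}(\Gamma,i)$ returns a hypothesis consistent with $S(\Gamma)$, so every push is legal.

For $0\le s\le k-2$, put $c_s=(1/2-s\alpha)^{-1}$. Then $c_0=2$, $c_s\le4$, and $c_{s-1}(1+\alpha c_s)=c_s$. We claim that for every stack $\Gamma$ of size $k-2-s$ and every $0\le i\le j$,

$$\mathbb E\,R(\mathrm{Learn}(\Gamma,i))\le c_s\,b(\Gamma)+(s+1)\beta^i.\tag{1}$$

We use induction on $s+i$. For $i=0$, the right side is at least one.

For $s=0$, Lemmas 3.2 and 3.3 show that one repetition in step 2 changes the expected risk from $e$ to at most $b(\Gamma)+e/2$. The final expected risk is therefore at most $2b(\Gamma)+\epsilon/3k$. This proves (1), since $\epsilon/3k=\beta^j\le\beta^i$.

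For $s,i\ge1$, let $g$ and $\Gamma'=\mathrm{Push}(\Gamma,g,\alpha)$ be as in step 3. Apply the induction hypothesis conditionally on $\Gamma'$, then Lemma 3.2 conditionally on $g$, and then the induction hypothesis to $g$:

$$\begin{aligned}
\mathbb E\,R(\mathrm{Learn}(\Gamma,i))
&\le c_{s-1}\big(b(\Gamma)+\alpha\,\mathbb ER(g)\big)+s\beta^i\\
&\le c_{s-1}(1+\alpha c_s)\,b(\Gamma)+c_{s-1}\alpha(s+1)\beta^{i-1}+s\beta^i.
\end{aligned}$$

Since $c_{s-1}\alpha(s+1)\le4\alpha k=\beta$, this gives (1).

The empty stack has $b=0$. The output thus has expected risk at most $(k-1)\beta^j\le\epsilon/3$, and Markov's inequality gives success probability at least $2/3$.

It remains to count queries. A call with parameters $(s,i)$ is a leaf if $s=0$ or $i=0$. Otherwise it has children $(s,i-1)$ and $(s-1,i)$. By Pascal's rule, the recursion has $B_j$ leaves and $B_j-1$ internal nodes. A leaf makes $O(d\log(k/\epsilon))$ queries. An internal node makes $\nu(\alpha)=O(dM\log M)$ queries, because $\alpha=1/4M$. ∎

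### Proof of Theorem 3.5

Put $r=k-1$, $K=\lfloor L/4\rfloor$, $T=KB_j$, and $m=\lfloor d/2\rfloor$. The assumption implies $L\ge20$, so $K\ge L/5$.

**A counter.** Consider the integer tuples $(t_1,\dots,t_r)$ with

$$j\ge t_1\ge\dots\ge t_{r-1}\ge0,\qquad0\le t_r<K.$$

There are $T$ of them. Identify them with $0,\dots,T-1$ in lexicographic order. For $0<t<T$, let the *level* of $t$ be the index of its last nonzero digit, let $a(t)$ be that digit, and obtain $c(t)$ by replacing that digit with zero. Add a position $T$ of level $1$, with $a(T)=j+1$ and $c(T)=0$.

Say that $t$ *blocks* $s$ if $c(t)\le s<t$. For $t<T$ of level $l$, this means that $s$ and $t$ share their first $l-1$ digits and $s_l<t_l$. We will use the following fact:

$$t'\text{ blocks }t\ge1\ \text{ and }\ c(t')>c(t)\quad\Longrightarrow\quad\mathrm{level}(t')>\mathrm{level}(t).\tag{2}$$

Indeed, $t'\ne T$, and both $c(t')$ and $c(t)$ are truncations of $t$. They retain its first $\mathrm{level}(t')-1$ and $\mathrm{level}(t)-1$ digits, respectively.

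Call a position $t\ge1$ *fast* if $t<T$ and its level is $r$. Call it *slow* otherwise. Define

$$\omega(t)=\begin{cases}2^{-a(t)}&t\text{ fast},\\2^{-K}T^{-2a(t)}&t\text{ slow}.\end{cases}$$

Fix $s<T$. Its first blocker is $s+1$. Its fast blockers, if any, are the consecutive positions $s+1,s+2,\dots$, and their weights halve at each step. Its slow blockers come later. They are $T$ and the tuples

$$(s_1,\dots,s_{l-1},a,0,\dots,0),\qquad l<r,\quad s_l<a\le s_{l-1},$$

where $s_0=j$. In increasing order of position, the slow blockers have strictly increasing values of $a$. So every slow blocker other than $s+1$ has weight at most $\omega(s+1)/T^2$. If $t$ is drawn from the blockers of $s$ in proportion to $\omega$, then

$$\mathbb E[t-s]\le\sum_{i\ge1}i\,2^{1-i}+T\cdot T\cdot T^{-2}=5.\tag{3}$$

**The class.** Let $\Sigma$ be an alphabet of size $20m^2T$. Write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. Points are the nonempty strings of length at most $T$. For such a string $u$, let $u^\circ$ be its prefix of length $c(|u|)$. Every string $v$ of length at most $T$ defines a hypothesis by

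$$h_v(u)=-1\quad\Longleftrightarrow\quad u^\circ\preceq v\ \text{ and }\ u\not\preceq v.$$

Call this class $\mathcal G$. The class $\mathcal H$ is the product of $m$ copies of $\mathcal G$ on disjoint domains.

**VC dimension.** The labels of three points $u_1,u_2,u_3$ are determined by which of the six strings $u_i,u_i^\circ$ are prefixes of $v$. This collection is empty or is determined by its longest member. There are thus at most seven labelings. Hence $\mathcal G$ has VC dimension at most two, and $\mathcal H$ has VC dimension at most $2m\le d$.

**Helly number.** A sample is realizable in $\mathcal H$ exactly when its part in each copy is realizable, so it suffices to consider $\mathcal G$. Let $S$ be unrealizable. Let $v_0$ be a longest string $u^\circ$ with $(u,-1)\in S$, or the empty string if $S$ has no negative example.

We construct a chain $v_0\prec v_1\prec\cdots$. Call an example *fatal* at $v_i$ if $h_v$ misclassifies it for every $v\succeq v_i$. Stop as soon as $S$ contains a fatal example.

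Any negative example $(u,-1)\in S$ misclassified by $h_{v_i}$ is fatal. To see this, note that either $u\preceq v_i$, or else $u^\circ\not\preceq v_i$ while $|u^\circ|\le|v_i|$. Both conditions persist under extension. A misclassified positive example $(u,+1)$ has $u^\circ\preceq v_i$ and $u\not\preceq v_i$, so it is fatal unless $v_i\prec u$.

Since $h_{v_i}$ misclassifies something in $S$, if we have not stopped then some $(u,+1)\in S$ satisfies $u^\circ\preceq v_i\prec u$. Let $v_{i+1}$ be a longest such $u$. Lengths increase, so the construction ends at some $v_p$ with a fatal example $z$.

For $1\le i<p$, position $|v_{i+1}|$ blocks $|v_i|$. Also $|v_{i+1}^\circ|>|v_{i-1}|$, since otherwise $v_{i+1}$ would have been a longer choice than $v_i$. As $|v_{i-1}|\ge|v_i^\circ|$, fact (2) shows that the levels of $|v_1|,\dots,|v_p|$ strictly increase. There are three cases.

- If $p=0$, then $z$ and the example defining $v_0$, if there is one, form an unrealizable set of size at most two.
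- If $p\ge1$ and $v_1^\circ$ is empty, consistency with $(v_1,+1),\dots,(v_p,+1)$ forces $v\succeq v_p$. Adding $z$ gives an unrealizable set of size at most $r+1$.
- If $p\ge1$ and $v_1^\circ$ is nonempty, the first level is at least two, so $p\le r-1$. The same examples, together with the example defining $v_0$, form an unrealizable set of size at most $r+1$.

The Helly number is therefore at most $r+1=k$.

**The distribution.** Independently in each copy, draw a uniform string $\theta\in\Sigma^T$ and a uniform symbol $\sigma$. The target is $h_\theta$. Give each prefix $\theta_{\le t}$, for $1\le t\le T$, weight $\omega(t)$. These points are positive. Give $\theta'=\theta_{<T}\sigma$ weight $\omega(T)$. It is negative unless $\sigma=\theta_T$. Normalize over all copies.

Each copy has total weight at most $T$. Hence every support point has mass at least $2^{-K}T^{-2j-3}/m$. This exceeds $\epsilon$, because

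$$K\le L/4,\qquad(2j+3)\log T\le5j\log(LB_j)\le L/4,\qquad\log m<L/2.$$

A successful output must therefore be correct on the whole support.

If the longest common prefix of $v$ and $\theta$ has length $s$, then $h_v$ errs on $\theta_{\le t}$ exactly when $t$ blocks $s$. If $\sigma\ne\theta_T$, it errs on $\theta'$ exactly when $v=\theta'$.

**A simulated oracle.** Consider a learner with $q\le mT/20$ queries. The simulation keeps, for each copy $i$, the length $\ell_i$ of the revealed prefix of $\theta^i$. Initially $\ell_i=0$.

On a query $(v^1,\dots,v^m)$, let $s^i$ be the length of the longest common prefix of $v^i$ and $\theta^i_{\le\ell_i}$. The simulation draws a pair $(i,t)$ with $t$ blocking $s^i$, in proportion to $\omega(t)$. It returns the positive example $\theta^i_{\le t}$ in copy $i$, and replaces $\ell_i$ by $\max(\ell_i,t)$. If there is no such pair, it returns $\bot$.

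These choices depend only on revealed symbols. Given the simulated transcript, all unrevealed symbols and all the $\sigma^i$ therefore remain independent and uniform.

The real and simulated runs can be coupled to agree unless, in some copy, $\sigma^i=\theta^i_T$, or a query has $v^i=\theta'^i$, or a query has $\theta^i_{\le\ell_i+1}\preceq v^i$ with $\ell_i<T$. In the simulated run, these events have total probability at most $(2q+1)m/|\Sigma|\le1/10$.

Since $s^i\le\ell_i$, inequality (3), applied conditionally on the selected copy, shows that a query increases $\sum_i\ell_i$ by at most five in expectation. By Markov's inequality, all copies are fully revealed with probability at most $5q/(mT)\le1/4$.

Otherwise, take the first copy with $\ell_i<T$. Condition on the transcript, the output, and $\theta^i_{<T}$. Let $\lambda$ be the fraction of one-symbol extensions of $\theta^i_{<T}$ that the output labels positive. The output labels $\theta^i$ positive and $\theta'^i$ negative with probability $\lambda(1-\lambda)\le1/4$.

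The success probability in the real run is thus at most $1/10+1/4+1/4<2/3$. This is an average over instances, so it holds for some fixed instance. Finally, $mT/20\ge dLB_j/300$. ∎

### Proof of Corollary 3.6

We use $j^{k-2}/(k-2)!\le B_j\le(j+1)^{k-2}$ and $((k-1)/j)^j\le B_j\le k^j$.

*Fixed $k$.* In Theorem 3.4, take $j=\lceil2\log(3k/\epsilon)/\log L\rceil$. Then $M\le k\sqrt L$, so the bound is $O_k\big(dL(L/\log L)^{k-2}\big)$. In Theorem 3.5, take $j=\lfloor L/(20(k-1)\log L)\rfloor$. For small $\epsilon$, we have $j\ge1$ and $LB_j\le L^{k-1}$. The theorem applies and gives the matching bound.

*Growing $k$.* For any $k\le1/\epsilon$, take $j=\lceil\sqrt{L/\log k}\rceil$ in Theorem 3.4. Each of $B_j$, $M$, and $\log(k/\epsilon)$ is then $2^{O(\sqrt{L\log k})}$.

For $L\le k\le\epsilon^{-1/40}$, take $j=\lfloor\sqrt{L/(40\log k)}\rfloor\ge1$ in Theorem 3.5. Its assumption holds because $LB_j\le k^{2j}$. Since $j\le\sqrt{k/40}$, we have $B_j\ge k^{j/2}=2^{\Omega(\sqrt{L\log k})}$. ∎

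### Proof of Proposition 3.7

Let the minimal unrealizable set be $\{(x_i,y_i)\}_{i=1}^N$. Its points are distinct. For a classifier $h$, put $W(h)=\{i:h(x_i)\ne y_i\}$. This set is nonempty for every $h\in\mathcal H$. By minimality, for each $i$ some $h_i\in\mathcal H$ has $W(h_i)=\{i\}$.

Choose the target $h_I$ with $I$ uniform. We compare the real oracle with a simulation that answers $h$ by $(x_i,y_i)$, for $i$ uniform in $W(h)$. The simulated run is independent of $I$.

For the first bound, let $\mathcal D$ be uniform on $\{x_i:i\ne I\}$. The two runs can be coupled to agree until the simulation draws $I$. Within $q$ queries, this has probability at most $q/N$. A successful proper output must have $W(h)=\{I\}$, which has probability at most $1/N$ in the simulation. Hence $(q+1)/N\ge2/3$.

For the second bound, give $x_I$ mass $1/N^2$ and every other point mass $(N+1)/N^2$. Now any successful output has $W(h)=\{I\}$. The runs can differ in one additional way: if $I\notin W(h)$, the real oracle may return $x_I$. This has probability at most $1/N$ per query. Hence $(2q+1)/N\ge2/3$. ∎

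### Proof of Theorem 4.2

By restricting to a subspace, we may assume $n=2r$. We construct a random weighted system of affine constraints on $w=(\xi_1,\zeta_1,\dots,\xi_r,\zeta_r)$, and then convert the constraints into examples.

**Secrets and scales.** Number the nodes of the complete $K$-ary tree of depth $r$ in preorder as $0,\dots,T$, with root $0$. Then $K^r\le T\le2K^r$. For $t\ge1$, let $\pi(t)$ be its parent and $a(t)\in\{1,\dots,K\}$ its rank among its siblings. Let $t^+$ be one more than the largest node in the subtree of $t$. Set

$$N=100T^2,\qquad\rho_t=\Big(5N^2\prod_{1\le u<t}(K+2)M_u\Big)^{-1},\qquad M_t=5/\rho_t^2,$$

recursively for $1\le t\le T+1$. In particular, $\rho_t\le1/(5N^2)$ and $\rho_{t+1}\le\rho_t/2$.

Draw independent uniform secrets $\sigma_1,\dots,\sigma_T\in\{1,\dots,N\}$. For a node $t$ of depth $l\ge1$ and a candidate value $\sigma\in\{1,\dots,N\}$, define

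$$\theta_{t,\sigma}=\sigma\rho_t+\sum_{u<t,\ \mathrm{depth}(u)=l}\sigma_u\rho_u,\qquad\varphi_{t,\sigma}(w)=\zeta_l-2\theta_{t,\sigma}\xi_l+\theta_{t,\sigma}^2.$$

Write $\theta_t$ and $\varphi_t$ for the versions with $\sigma=\sigma_t$. All the values $\theta_{t,\sigma}$ lie in $(0,1/2)$. Define affine functions

$$G_0=0,\qquad G_t=M_t(\varphi_t+G_{\pi(t)}).$$

**Constraints.** There are four kinds.

- *Box:* $-1\le\xi_l\le1$ and $-1\le\zeta_l\le1$, for every $l$.
- *Guards of $t$:* $\varphi_{t,\sigma}+G_{\pi(t)}\ge0$, for every $\sigma$.
- *Driver of $t$:* $\varphi_t\le\rho_{t^+}+a(t)\,G_{\pi(t)}$.
- *Terminal:* $\theta_T-\rho_T/2\le\xi_r\le\theta_T+\rho_T/2$.

Group them into $2rK+2$ tiers, listed from heaviest to lightest. The box comes first. Next come the guards, with one tier for each depth and rank, ordered by increasing depth and then increasing rank. Then come the drivers, ordered by *decreasing* depth and then increasing rank. The terminal constraints come last.

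Give each constraint in tier $c=0,\dots,2rK+1$ weight $N^{-2c}$, and normalize. There are at most $2TN\le N^2$ constraints, so each has mass at least $N^{-4rK-4}$. Since $\log N\le11r\log K$, this is at least $2^{-66r^2K\log K}>\epsilon$.

**Strict feasibility.** Let $\xi_l^*=\sum_{\mathrm{depth}(u)=l}\sigma_u\rho_u$ and $\zeta_l^*=(\xi_l^*)^2+\eta$, for a small $\eta>0$. At this point, $\varphi_{t,\sigma}=(\xi_l^*-\theta_{t,\sigma})^2+\eta>0$. So all $G_t$ are nonnegative and all guards hold strictly. Later nodes at the depth of $t$ are at least $t^+$, which gives

$$\varphi_t(w^*)\le(2N\rho_{t^+})^2+\eta<\rho_{t^+}.$$

Thus the drivers hold strictly. So do the box constraints, and so do the terminal constraints because $\xi_r^*=\theta_T$.

**Conversion to examples.** Write each constraint as $\langle A,(w,1)\rangle\ge0$ with $A\ne0$. Only finitely many vectors $A$ arise over all secrets. Fix an invertible matrix $P$ such that every $PA$ has nonzero last coordinate. Write $PA=\lambda y\,(x,1)$ with $\lambda>0$ and $y\in\{\pm1\}$, and associate the example $(x,y)$ with the constraint. By strict feasibility, the halfspace with parameter $P^{-\top}(w^*,1)$ labels all these examples correctly. We take it as the target.

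Say that a query *satisfies* a constraint if it classifies the example correctly, and *violates* it otherwise. Every halfspace has a nonzero parameter vector $W$. If it satisfies the box constraints, then $P^\top W$ has positive last coordinate and can be scaled to $(w,1)$ with $w\in[-1,1]^{2r}$. A satisfied constraint then holds at $w$, and a violated one holds with the weak inequality reversed. We use only these weak inequalities, so ties do not matter.

On the box, $|\varphi_{t,\sigma}|\le4$. Moreover, if $p$ is the sibling immediately before $t$, then

$$|\varphi_{t,\sigma}-\varphi_p|\le4|\theta_{t,\sigma}-\theta_p|\le4N\rho_t.\tag{4}$$

**What a query can reveal.** Call a query *$u$-informed* if it satisfies the box constraints and $|G_u(w)|<10$. The *anchor* of a node is the sibling immediately before it, or its parent if it has rank one. The guards of $t$ depend only on the secrets up to its anchor. The driver of $t$ depends only on the secrets up to $t$.

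**Claim.** *Suppose a query satisfies the box constraints.*

1. *If it violates a guard of $t$ and no heavier constraint, it is $p$-informed, where $p$ is the anchor of $t$.*
2. *If it violates the driver of $t$ and no heavier constraint, it is $(t-1)$-informed.*
3. *If it satisfies all guards and drivers, it is $T$-informed.*

*Proof of the claim.* Whenever the guards of a node $u$ are satisfied, $G_u\ge0$. Also $G_0=0$.

For part 1, either $p$ is the root or its guards are heavier than those of $t$. So $G_p\ge0$. If $p=\pi(t)$, the violated guard gives $G_p\le-\varphi_{t,\sigma}\le4$. If $p$ is the preceding sibling, the violated guard and (4) give

$$G_p=M_p(\varphi_p+G_{\pi(t)})\le4NM_p\rho_t\le1.$$

For part 2, all guards are satisfied, so every $G_u$ is nonnegative. If $a(t)=1$, then $\pi(t)=t-1$, and the violated driver gives $G_{t-1}\le\varphi_t\le4$.

Otherwise, let $p$ be the preceding sibling and write $G=G_{\pi(t)}$. The drivers of $p$ and of all its descendants are heavier, so they are satisfied. Since $p^+=t$,

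$$(a(p)+1)\,G\le\varphi_t\le\varphi_p+4N\rho_t\le a(p)\,G+(4N+1)\rho_t.$$

Hence $G\le5N\rho_t$. Follow the path from $p$ to $t-1$, the last node in its subtree. Each node $u$ on this path has $u^+=t$, and its driver gives

$$G_u\le M_u\big(\rho_t+(K+1)G_{\pi(u)}\big).$$

By induction along the path, $G_{t-1}\le5N\rho_t\prod_{1\le u<t}(K+2)M_u\le1$.

For part 3, apply the same induction along the path from the root to $T$, with $t=T+1$ and starting from $G_0=0$. This proves the claim.

A query cannot be $u$-informed, except by luck, unless it uses $\sigma_u$. Indeed, for fixed $w$ and fixed earlier secrets, $G_u=5((\sigma_u-x)^2+z)$ for some real numbers $x,z$. The inequality $|G_u|<10$ confines $\sigma_u$ to at most two intervals of length at most two. So if a query is determined by the earlier secrets and independent randomness, then

$$\Pr[\text{the query is }u\text{-informed}]\le6/N.\tag{5}$$

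**A simulated oracle.** Consider a learner with at most $T-1$ queries. At query $i$, the simulation considers only the box constraints, the guards with anchor at most $i$, and the drivers of nodes at most $i$. Among these, it finds the heaviest tier with a violation and returns a uniformly random violated constraint from that tier. If there is none, it returns $\bot$.

In the simulated run, query $i$ depends on the secrets only through $\sigma_1,\dots,\sigma_{i-1}$. By (5), except with probability $6T^2/N=0.06$, no query $i$ is $u$-informed for any $u\ge i$.

Consider a query $i$ with this property. By part 3 of the claim, it violates some nonterminal constraint. By parts 1 and 2, every violated constraint in its heaviest violated tier is available to the simulation. The real oracle selects from that same tier, uniformly, except with probability at most $2TN/N^2$. Summing over queries, the two runs can be coupled to agree except with probability

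$$0.06+2T^2/N=0.08.$$

The simulated output is independent of $\sigma_T$, given the earlier secrets. Fix those secrets and the output. The upper terminal constraint for $\sigma_T=\sigma$ and the lower terminal constraint for $\sigma_T=\sigma+1$ have opposite vectors $A$. They therefore give the same point opposite labels. A successful output must label both terminal examples correctly, so it cannot succeed for two consecutive values of $\sigma_T$. As $N$ is even, it succeeds with probability at most $1/2$.

The real learner thus succeeds with probability at most $0.58<2/3$ on average over the secrets, and hence on some fixed instance. Therefore $Q^*(\mathcal H_n,\epsilon)\ge T\ge K^r$. ∎
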